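# The Asymmetric Convergence Rates of Quasi-Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly gradient flow can approach the asymmetric maximum-margin limit of a quasi-homogeneous network. For semialgebraic models, the highest-rate parameters and the normalized margin always converge at least as fast as an inverse power of $\log\log t$. The remaining parameters, and with them the predictions, obey no bound with a fixed number of logarithms. We train an embedding layer, a layer normalization and a linear head on the prefixes of a $k$-token sequence. Almost surely over a Gaussian initialization, convergence is slower than every inverse power of the $(k-2)$-fold iterated logarithm. With probability bounded below independently of $k$, a test prediction disagrees with its limit until the time exceeds a tower of $k$ exponentials. Finally, we find the worst case over $C^1$ semialgebraic models with $m$ parameters and $n$ samples. The number of iterated logarithms is $m+\min(m,n)$ up to an additive constant, and our bounds differ by one when $m\ge n+3$. A single lower-rate parameter suffices for the lower bound.

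## 1 Introduction

Kunin, Yamamura, Ma and Ganguli (2023) extended the theory of maximum-margin bias to *quasi-homogeneous* models, whose parameters may scale at different rates. The class includes networks with biases and normalization layers. They proved that the limit of the normalized parameters is, up to scaling, a KKT point of a problem that penalizes only the highest-rate parameters. Their theorem gives no rate of convergence, and they name the slowness of this phase of training as a limitation.

We ask how far the theorem can be made quantitative, and find that the rates are as asymmetric as the bias. Two logarithms always suffice for the parameters that appear in the objective. A parameter that does not appear can force the number of logarithms to grow linearly with the size of the model. This happens when all of their assumptions hold and the limit is a global optimum. The loss and the margin do not reveal it, but the classifier does.

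Section 4 exhibits the effect in a standard architecture. Section 5 shows that it cannot occur in homogeneous models. Section 6 gives nearly matching bounds on the worst case.

## 2 Background and Related Work

**Linear models.** Soudry et al. (2018) showed that logistic regression converges in direction at rate $O(\log\log t/\log t)$. For a measure-zero family of datasets, their expansion of the weights contains iterated logarithms of higher order, which vanish quickly on normalizing. Our nested datasets are modeled on that degeneracy. We show that a normalization layer creates it from generic inputs and carries its slowest term into the normalized parameters.

**Homogeneous and non-homogeneous networks.** Lyu and Li (2020) proved the KKT property for homogeneous networks. Ji and Telgarsky (2020) proved directional convergence using Kurdyka–Łojasiewicz inequalities, and Section 5 is a quantitative, quasi-homogeneous form of their approach. Cai et al. (2025) extended these results to near-homogeneous networks, a class that excludes normalization layers. Smorodinsky, Gimpleson and Safran (2026) proved a lower bound of order $1/\log t$ for the convergence of the decision boundary of a small ReLU network. We know of no earlier lower bound for normalized parameters in this setting with an unbounded number of logarithms.

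**Tame gradient flows.** Iterated logarithms also appear in the gradient flows on quiver representations studied by Haiden et al. (2018). Non-oscillation of gradient trajectories was recently proved by Ding (2026) for analytic potentials and by Do, Jentzen and Kuckuck (2026) for definable ones. Our general upper bound combines the latter result with the valuation inequality (Wilkie, 1996; van den Dries, 1997) and with Rosenlicht's (1983) idea of counting orders of growth in a Hardy field.

## 3 Defining the Height of a Convergence Rate

We use the notation of Kunin et al. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)\ne0$ have nonnegative entries, called *rates*, and put $\psi_\alpha(\theta)=e^{\alpha\Lambda}\theta$. The matrix $\Lambda_{\max}$ keeps the entries equal to $\lambda_{\max}$ and sets the others to zero. Write $\|\theta\|_\Lambda^2=\theta^\top\Lambda\theta$. The *normalized parameters* $\hat\theta$ are the point of the form $\psi_\alpha(\theta)$ with $\|\hat\theta\|_\Lambda=1$. Put $q_i=y_if(x_i;\theta)$ and $\ell_i=e^{-q_i}/n$. Their assumptions are as follows.

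- **A1.** $f(x;\psi_\alpha(\theta))=e^\alpha f(x;\theta)$.
- **A2.** $f(x;\cdot)$ is locally Lipschitz and admits a chain rule.
- **A3, A4.** The loss is $\mathcal L=\sum_i\ell_i$, and $\dot\theta\in-\partial\mathcal L$ for the Clarke subdifferential.
- **A5.** $\mathcal L<1/n$ at some time.
- **A6.** $\hat\theta(t)$ has a limit $\hat\theta_\infty$.
- **A7.** $\|\hat\theta\|_{\Lambda_{\max}}$ is bounded away from zero on the parameters that separate the data.

Exact normalization is singular at zero. We therefore require A2, and any smoothness hypothesis, only on an open, $\psi$-invariant semialgebraic set containing the trajectory and $\hat\theta_\infty$. Under A1 to A7, Kunin et al. show that some $\psi_\alpha(\hat\theta_\infty)$ is a KKT point of
$$\text{minimize }\tfrac12\|\theta\|_{\Lambda_{\max}}^2\quad\text{subject to }q_i(\theta)\ge1\text{ for all }i.\tag{P}$$

Let $\log_h$ be the $h$-fold iterated logarithm, with $\log_0t=t$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=e^{\mathrm{tow}(h)}$.

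**Definition 3.1 (Height).** The *height* of a function $\varepsilon(t)\to0$ is the least integer $h\ge0$ such that $\varepsilon(t)=O((\log_ht)^{-c})$ for some $c>0$.

Thus $1/\log t$ has height one. Each further unit of height puts another exponential into the time needed for a given accuracy.

**Nested samples.** Our two explicit constructions split into blocks, each running on its own clock.

**Lemma 3.1 (Nested Clocks).** *Let $\theta=(\theta_1,\dots,\theta_n)$ and $q_i=F_1(\theta_1)+\dots+F_i(\theta_i)$. Let $\Theta_j$ be the maximal solution of $\Theta_j'=\nabla F_j(\Theta_j)$ from $\theta_j(0)$, with $F_j$ of class $C^2$ near it. Suppose that along each $\Theta_j$ we have $F_j\to\infty$ and eventually $1\le F_j'\le F_j^3$, and that $\Theta_j$ exists for all positive times when $j<n$. Put $\tau_0=t$ and $\tau_j=\int_0^t\sum_{i\ge j}\ell_i$. Then $\theta_j(t)=\Theta_j(\tau_j)$, and*
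$$\tau_{j-1}\asymp\int_0^{\tau_j}e^{F_j(\Theta_j(\tau))}\,d\tau,\qquad F_j(\theta_j(t))\sim\log\tau_{j-1}\to\infty.$$

*Proof.* We have $\dot\theta_j=\dot\tau_j\nabla F_j$, so each $F_j$ is nondecreasing in time. With $\ell_0=1/n$, this gives $\ell_j=e^{-F_j}\ell_{j-1}=O(\ell_{j-1})$. Hence $\dot\tau_j\asymp\ell_j$ and $\dot\tau_{j-1}\asymp e^{F_j}\dot\tau_j$, which integrates to the first relation. Substituting $d\tau=dF_j/F_j'$ shows that the integral diverges at the end of the interval of existence and that its logarithm is asymptotic to $F_j$. Induction on $j$ finishes the proof. ∎

## 4 Normalization can Delay the Limit for a Tower of Exponentials

Consider inputs $x=(x^{(1)},\dots,x^{(l)})$ made of $l\le k$ tokens or patches in $\mathbb R^d$, and the network
$$f(x;\theta)=\sum_{j\le l}\big\langle w_j,\mathrm{LN}(Wx^{(j)})\big\rangle.\tag{1}$$
Here $W\in\mathbb R^{D\times d}$ is an embedding, and $\mathrm{LN}$ centers a vector and scales it to unit length. The head $w=(w_1,\dots,w_k)$ has rate one and $W$ has rate zero, so A7 is automatic.

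Let $d=k$ and let the tokens be the standard basis vectors $\mathsf t_1,\dots,\mathsf t_k$. The *prefix dataset* consists of the $k$ sequences $(\mathsf t_1,\dots,\mathsf t_i)$ with label $+1$. The network is odd in $x$, so adding their negatives with label $-1$ leaves the loss unchanged. The test input is the one-token sequence $x^*=(\mathsf t_k)$.

**Theorem 4.1 (Tower-Time Convergence).** *Let $k,D\ge3$. Train (1) on the prefix dataset from independent standard Gaussian parameters. Let $\varrho$ be the initial norm of the centered last column of $W$.*

1. *Almost surely, A1 to A7 hold, $\mathcal L\le1/t$, and $\hat\theta_\infty$ is a global minimizer of (P). The normalized head converges at rate $O(\log_2t/\log t)$.*
2. *Almost surely, both $\|\hat\theta(t)-\hat\theta_\infty\|$ and $|f(x^*;\hat\theta(t))-f(x^*;\hat\theta_\infty)|$ have the form*
$$\exp\Big(-(1+o(1))\frac{(\log_kt)^2}{2\varrho^2}\Big).$$
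*In particular, both have height $k-1$.*
3. *With probability at least $c_D>0$, independent of $k$, we have $f(x^*;\hat\theta_\infty)>0$ but $f(x^*;\theta(t))<0$ for all $t\le\mathrm{tow}(k)$.*

**Significance.** The training data are separated as soon as $t>k$, and the head converges as quickly as in logistic regression. Yet with only four tokens, the network can disagree with its maximum-margin limit until time $\mathrm{tow}(4)>10^{10^6}$.

**Intuition.** Position $j+1$ receives gradient only from the longer sequences, whose share of the loss is exponentially small in $\|w_{j+1}\|$. Its clock is therefore the logarithm of the clock of position $j$. Normalizing the parameters suppresses $w_2,\dots,w_k$, but leaves the rate-zero embeddings untouched. The test input pairs the slowest embedding with the largest head vector. The proof is in App. A.

The effect does not depend on repeated tokens, exact orthogonality or the labels.

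**Theorem 4.2 (Generic Sequences).** *Let $k,D\ge3$. Take a dataset with arbitrary labels in which each length $1,\dots,k$ occurs. Suppose that the Gram matrix $K$ of all its patches satisfies $\sum_b|K_{ab}-\delta_{ab}|\le\frac12$ for every $a$. Then, for a nonempty open set of initializations of (1), A1 to A7 hold, $\hat\theta_\infty$ is a global minimizer of (P), and*
$$-\log\|\hat\theta(t)-\hat\theta_\infty\|\asymp(\log_kt)^2.$$

Independent $\mathcal N(0,I/d)$ patches meet the hypothesis with probability tending to one as $d\to\infty$. The features at each position collapse to one vector times the label, which produces the nested structure. The open set constructed in App. B consists of late-phase states with large head weights.

## 5 The Highest-Rate Parameters Need at Most Two Logarithms

Let $\theta_{\max}$ be the block of parameters of rate $\lambda_{\max}$.

**Theorem 5.1 (Highest-Rate Convergence).** *Assume A1 to A7, and let each $q_i$ be semialgebraic. Then*
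$$\frac{\theta_{\max}}{\|\theta_{\max}\|}\qquad\text{and}\qquad\frac{\min_iq_i}{\|\theta\|_{\Lambda_{\max}}^{1/\lambda_{\max}}}$$
*approach their limits at rate $O((\log\log t)^{-c})$ for some $c>0$.*

**Significance.** The theorem covers ReLU networks of any size. In a homogeneous model $\theta_{\max}=\theta$, so the normalized parameters and predictions converge with height at most two. Every greater height is thus caused by unequal rates.

**Proof sketch.** Kunin et al. bound the growth of the smoothed margin from below in terms of the angle between $\dot\theta$ and $\Lambda\theta$. We show that the same angle controls the remaining margin deficit. The exponential loss enters only through an error that is a negative power of $\log t$, so a power-type Łojasiewicz inequality applies in the time variable $\log\log t$. See App. C.

## 6 The Worst-Case Height

Now we ask how much height a model of a given size can produce.

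**Theorem 6.1 (Lower Bound).** *Let $n\ge1$ and $m\ge n+3$. There are $n$ samples and a $C^1$ semialgebraic model $f(x;\theta)=\langle\beta(\theta),x\rangle$ with $m$ parameters, all but one of the highest rate, with the following property. For a nonempty open set of initializations, A1 to A7 hold, the rescaled limit is a global minimizer of (P), and the angle between $\beta(\theta(t))$ and the maximum $\ell_2$-margin classifier is*
$$\frac{1+o(1)}{\log_{m+n-2}t}.$$
*For $n=1$, the model can be chosen piecewise polynomial, with positive rates whose ratio is arbitrarily close to one.*

**Theorem 6.2 (Upper Bound).** *Assume A1 to A7, and let each $q_i$ be $C^1$ and semialgebraic. Then $\|\hat\theta(t)-\hat\theta_\infty\|$ has height at most $\min(m+n-1,\,2m)$.*

Let $H(m,n)$ be the largest height of $\|\hat\theta(t)-\hat\theta_\infty\|$ under the hypotheses of Theorem 6.2, with $m$ parameters and at most $n$ samples. The angle in Theorem 6.1 is Lipschitz in $\hat\theta$ near the limit. Applying that theorem with $\min(n,m-3)$ samples gives the following.

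**Corollary 6.1 (Worst-Case Height).** *For $m\ge4$,*
$$m+n-2\le H(m,n)\le m+n-1\quad\text{if }n\le m-3,$$
$$2m-5\le H(m,n)\le2m\quad\text{if }n\ge m-3.$$

**Significance.** The theorem of Kunin et al. does have a quantitative form, and its height is now known up to an additive constant. The bound for homogeneous models is also unstable. With one sample, lowering one rate by an arbitrarily small fraction allows height $m-1$ in place of two.

**Intuition.** The lower bound uses three devices.

- A chain of resonant parameters gains one logarithm per parameter, without further samples.
- A squared parameter with its own nested sample gains two logarithms, because it grows exponentially on its own clock.
- The lower-rate parameter relaxes quickly to the ratio of two vanishing quantities. This makes the slowest scale visible in the classifier.

For the upper bound, we show that a slow quantity can be differentiated to produce every intermediate logarithmic scale. The parameters and losses can support only a limited number of such scales. The proofs are in Apps. D and E.

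## 7 Conclusion

In a quasi-homogeneous network, the parameters that the maximum-margin objective ignores can converge far more slowly than those it penalizes, and they can decide the predictions. Three questions remain.

**The last logarithm.** We do not know which of the two values in the first line of Corollary 6.1 is correct.

**Other architectures.** The model of Theorem 6.1 is built for the purpose. The worst-case height of fully connected ReLU networks with biases is open, as is Theorem 6.2 for nonsmooth models.

**Other optimizers.** The nested clocks arise from gradients of very different sizes. Whether adaptive methods remove the delay is not addressed here.

## A Proof of Theorem 4.1

The components of the $w_j$ and of the columns of $W$ along the all-ones vector neither move nor affect $f$. Their effect on the normalized head will be $O(1/\log t)$. Here and in App. B we discard them and work in the orthogonal complement, which has dimension at least two.

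Let $z_j$ be the $j$th column of $W$ and $e_j=z_j/\|z_j\|$. The margins have the form required by Lemma 3.1, with $F_j=\langle w_j,e_j\rangle$.

**One block.** Drop the index $j$ and write $\varrho=\|z\|$. The ascent flow is $w'=e$, $z'=(w-Fe)/\varrho$. It preserves $\varrho$ and the plane spanned by $w$ and $z$. In this plane write $w=Fe+be^\perp$, with the orientation chosen so that $b(0)>0$, which is almost surely possible. Then
$$e'=\frac b{\varrho^2}e^\perp,\qquad F'=1+\frac{b^2}{\varrho^2},\qquad b'=-\frac{Fb}{\varrho^2}.\tag{2}$$
Since $F\ge F(0)+\tau$, the function $b^2$ is integrable. Hence $F=\tau+O(1)$ and $\log b\sim-\tau^2/(2\varrho^2)$. The vector $e$ rotates monotonically, and its remaining angle is
$$\int_\tau^\infty\frac b{\varrho^2}=\exp\Big(-(1+o(1))\frac{\tau^2}{2\varrho^2}\Big).\tag{3}$$
When $F(\tau)>0$, the last equation of (2) also bounds this angle by $b(\tau)/F(\tau)$.

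**Part 1.** Lemma 3.1 gives $\tau_{j-1}\asymp e^{\tau_j}$ for large $t$, so $\tau_j=\log_jt+O(1)$. Since $w_j=\tau_je_j(\infty)+O(1)$,
$$w/\|w\|=(e_1(\infty),0,\dots,0)+O(\log_2t/\log t).\tag{4}$$
The matrix $W$ converges by (3), so A6 holds. Next, $-\dot{\mathcal L}\ge\|\dot w_1\|^2=\mathcal L^2$, which gives $\mathcal L\le1/t$ and A5. At the limit every margin is one and $\|w\|=1$. This is optimal for (P), because the first sample forces $\|w_1\|\ge1$.

**Part 2.** For $k\ge3$, the angle (3) of block $k$ dominates the angles of the other blocks and the error in (4). This proves the claim for $\hat\theta$. Also,
$$f(x^*;\hat\theta)=\langle e_1(\infty),e_k\rangle+O(\log_2t/\log t).$$
By rotational symmetry, $e_1(\infty)$ is uniform on the sphere. It is independent of the initial state of block $k$. So $\langle e_1(\infty),e_k^\perp(\infty)\rangle\ne0$ almost surely, and the error in $f(x^*;\hat\theta)$ is comparable to the remaining angle of block $k$. The height is $k-1$ because $\log_kt\ll(\log_kt)^2\ll\log_{k-1}t$.

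**Part 3.** Put $T_0=t/k$ and $T_j=\int_0^t\ell_j\le\tau_j$. We have $dT_{j-1}=e^{F_j}dT_j$ and $F_j\ge F_j(0)+T_j$. Therefore
$$T_{j-1}\ge e^{F_j(0)}(e^{T_j}-1).$$
Suppose that $F_{k-h}(0)\ge-(h+1)$ for $0\le h<k$. If $T_k\ge5$, then $T_{k-h}\ge\mathrm{tow}(h)+2h+4$ for $0\le h\le k$. The induction step is
$$T_{k-h-1}\ge e^{T_{k-h}-h-2}\ge e^{h+2}\,\mathrm{tow}(h+1)\ge\mathrm{tow}(h+1)+2h+6.$$
Hence $\tau_k=T_k<5$ for all $t\le\mathrm{tow}(k)$.

Start block $k$ with $\varrho=F=b=1$, so that its total rotation is at most one radian. Let $u$ be its vector $e^\perp$ at clock time $6$. Then $\langle u,e_k\rangle$ is negative at clock times in $[0,5]$ and positive in the limit. Start block 1 at $w_1=z_1=u$.

The bound $b/F$ on the remaining angle shows that $e_k(\infty)$ depends continuously on the initial state. It also shows that $w_1/\|w_1\|$ stays close to $u$ for all time under small perturbations. Both strict signs therefore persist, with $w_1/\|w_1\|$ in place of $u$, on an open set of initial states of these two blocks. This set does not depend on $k$, and we may assume $F_1(0),F_k(0)>0$ on it.

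The other $F_j(0)$ are independent standard Gaussians. They meet their lower bounds with probability at least $\prod_{h\ge2}\Pr[\mathcal N(0,1)\ge-h]>0$. ∎

## B Proof of Theorem 4.2

Let sample $i$ have length $l_i$, and let $n_j\in[1,n]$ be the number of samples of length $j$. Index the patches by $a=(i,j)$. Since $\mathrm{LN}$ is odd, we may absorb each label into the patches of its sample. This preserves the hypothesis on $K$. Define
$$z_a=Wx_a,\quad e_a=\frac{z_a}{\|z_a\|},\quad R_j=\|w_j\|,\quad u_j=\frac{w_j}{R_j},\quad\phi_a=\|e_a-u_j\|,$$
$$L_j=\frac1ne^{-R_1-\dots-R_j},\qquad\Gamma_a=\frac{L_{l_i}}{L_k}R_j\phi_a,\qquad\Gamma=\max_a\Gamma_a.$$
With $\Pi_a$ the projection orthogonal to $e_a$, the flow satisfies
$$\dot W=\sum_aG_ax_a^\top,\qquad\dot z_a=\sum_bK_{ab}G_b,\qquad G_a=\frac{\ell_i\Pi_aw_j}{\|z_a\|}.$$
For small $\epsilon$, consider the region
$$R_k>\frac1\epsilon,\qquad\frac1{2n}<\frac{e^{R_{j+1}}}{R_j}<2n\ \ (j<k),\qquad\big|\|z_a\|-1\big|<2\epsilon,\qquad\Gamma<\epsilon.\tag{5}$$
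Start in it with $|\|z_a\|-1|<\epsilon$, and with $\Gamma>0$ attained only at patches in position $k$. These conditions are open. They can be met because $K$ is invertible, so the $z_a$ can be prescribed freely. In this appendix, $o(1)$ tends to zero with $\epsilon$, uniformly on (5).

**Estimates in the region.** We have $\phi_a\le\epsilon/R_j$ and $q_i=\sum_{j\le l_i}R_j(1-\phi_{(i,j)}^2/2)$. Hence $\ell_i=(1+o(1))L_{l_i}$. Write $e_a-u_j=\phi_a\nu_a$ with $\nu_a$ a unit vector. Since $\Pi_au_j=-\phi_a(\nu_a+o(1))$ and $\dot w_j=\sum_{i:l_i\ge j}\ell_ie_{(i,j)}$, we get
$$G_a=-L_k\Gamma_a(\nu_a+o(1)),\qquad\dot R_j=(n_j+o(1))L_j,\qquad\|\dot u_j\|\le\frac{2nL_k\Gamma}{R_j^2}.\tag{6}$$
Where $\phi_a>0$, the hypothesis on $K$ now gives
$$\dot\phi_a=\langle\nu_a,\dot e_a-\dot u_j\rangle=-L_k(\Gamma_a+E_a),\qquad|E_a|\le(\tfrac12+o(1))\Gamma.$$

Put $l=l_i$. The factor $R_jL_l/L_k$ has logarithmic derivative $O(L_j/R_j+L_l)$. By (5), $L_j/L_l=O(R_j(\log R_j)^k)=o(R_j^2)$, so this derivative is $o(L_lR_j)$. Consequently
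$$-2L_lR_j\le\frac{\dot\Gamma_a}{\Gamma_a}\le-\frac14L_lR_j\qquad\text{whenever }\Gamma_a=\Gamma>0.\tag{7}$$

**Invariance.** If $j<k$, then $\frac14L_lR_j\ge\frac14L_kR_{k-1}>2L_kR_k$. At a first tie for the maximum, a patch in position $j<k$ would thus be decreasing strictly faster than every maximizing patch in position $k$. It would have been larger just before, which is impossible. So the maximum stays in position $k$, and almost everywhere
$$-2L_kR_k\le\dot\Gamma/\Gamma\le-\tfrac14L_kR_k.\tag{8}$$
Thus $\Gamma$ stays positive and decreases. As long as the flow remains in the region,
$$\int_t^{t'}L_k\Gamma\le\frac{4\Gamma(t)}{R_k(t)}.\tag{9}$$
By (6) and (9), each $z_a$ moves by $O(\epsilon^2)$. Moreover $R_k$ increases, and
$$\frac{d\,e^{R_{j+1}}}{dR_j}=\frac{n_{j+1}}{n_j}+o(1)\in\Big(\frac1{2n},2n\Big).$$
The flow therefore never leaves (5).

**The rate.** Equations (5) and (6) give $R_j=\log_jt+O(1)$. Equations (6) and (8) give $-\log\Gamma\asymp R_k^2$. By (9), $W$ and the $u_j$ converge, with
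$$\|W-W_\infty\|=O(\Gamma/R_k),\qquad\|u_j-u_j(\infty)\|=O\big(\Gamma/(R_kR_j^2)\big).$$
Since $\phi_a\to0$, we have $e_a(\infty)=u_j(\infty)$. A maximizing patch $b$ has $\phi_b=\Gamma/R_k$, so $\|e_b-e_b(\infty)\|\ge\Gamma/(2R_k)$ for large $t$. Hence $\|W-W_\infty\|\asymp\Gamma/R_k$.

The normalized head tends to $(u_1(\infty),0,\dots,0)$ at the faster rate $O(\log_2t/\log t)$. The loss tends to zero, and optimality follows as in App. A. ∎

## C Proof of Theorem 5.1

We first need a Łojasiewicz inequality that tolerates nearly active constraints.

**Lemma C.1.** *Let $Q_1,\dots,Q_n$ be Lipschitz and semialgebraic near $\xi_*$, and let $g=\min_iQ_i$. There are $C,\kappa>0$ and $\vartheta\in(\frac12,1)$ such that*
$$|g(\xi)-g(\xi_*)|^\vartheta\le C\Big\|\sum_ip_ih_i\Big\|+C\Big(\sum_ip_iQ_i(\xi)-g(\xi)\Big)^\kappa$$
*for all $\xi$ near $\xi_*$, all probability vectors $p$, and all $h_i\in\partial Q_i(\xi)$.*

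*Proof.* Suppose first that the last bracket vanishes. Then $\sum p_ih_i$ lies in the convex hull of the subdifferentials of the active $Q_i$. These hulls form a semialgebraic conservative field for $g$. The Łojasiewicz inequality for such fields (Bolte and Pauwels, 2021, §§3.3 and 4.4) gives $|g(\xi)-g(\xi_*)|^\vartheta\le C_0\|v\|$ for every element $v$ of the field at $\xi$, on a small closed ball around $\xi_*$. We may increase $\vartheta<1$ to exceed $\frac12$.

The triples $(\xi,p,h)$ over this ball form a compact semialgebraic set. On it, the continuous semialgebraic function $(|g(\xi)-g(\xi_*)|^\vartheta-C_0\|\sum p_ih_i\|)_+$ vanishes wherever the bracket does. It is therefore at most a constant times a positive power of the bracket (Bochnak et al., 1998, Corollary 2.6.7). ∎

*Proof of Theorem 5.1.* Write
$$\lambda=\lambda_{\max},\quad r=\|\theta\|_\Lambda^{1/\lambda},\quad s=\log r,\quad\xi=\psi_{-s}(\theta),\quad F=-\log\sum_ie^{-q_i},\quad\tilde\gamma=F/r.$$
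Let $\omega$ be the angle between $\dot\theta$ and $\Lambda\theta$. By Lemmas 4.1 and E.2 of Kunin et al., after separation $s$ increases to infinity and
$$\frac{d\log\tilde\gamma}{ds}\ge\tan^2\omega\quad\text{almost everywhere}.\tag{10}$$
By A6 and A7, $\xi$ converges to a point $\xi_*$. Choose $\Delta\in(0,1]$ no larger than any positive gap $\lambda-\lambda_i$. Then
$$\|\xi\|_{\Lambda_{\max}}=1+O(r^{-\Delta}),\qquad\Lambda\theta=r^\lambda\big(\Lambda_{\max}\xi+O(r^{-\Delta})\big).\tag{11}$$
Let $Q_i=q_i/\|\cdot\|_{\Lambda_{\max}}^{1/\lambda}$, $g=\min_iQ_i$ and $\gamma_*=g(\xi_*)$. Since $0\le\min_iq_i-F\le\log n$, we have $g(\xi)=\tilde\gamma+O(r^{-\Delta})$. Thus $\tilde\gamma$ increases to $\gamma_*>0$.

**The time scale.** Write $\dot\theta=\mathcal LG$, where $G=\sum p_iG_i$, $p_i=\ell_i/\mathcal L$ and $G_i\in\partial q_i(\theta)$. Put $\bar q=\sum p_iq_i(\xi)$. The quantity $r\bar q-F$ is the entropy of $p$, so $0\le\bar q-\min_iq_i(\xi)\le(\log n)/r$. The scaling and Euler identities (Kunin et al., Lemmas A.2 and A.3) give
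$$r^{\Lambda-I}G_i\in\partial q_i(\xi),\qquad\langle G,\Lambda\theta\rangle=r\bar q.$$
Hence $r^{1-\lambda}\lesssim\|G\|\lesssim r$. Since $ne^F\dot F=\|G\|^2$ and $r\asymp F$, integration gives
$$F\sim\log t,\qquad s\sim\log\log t.\tag{12}$$

**Approximate stationarity.** For some unit vector $e$,
$$G=\frac{r\bar q}{\|\Lambda\theta\|^2}\big(\Lambda\theta+\|\Lambda\theta\|\tan\omega\;e\big).\tag{13}$$
The matrix $r^{\Lambda-\lambda I}$ is the identity on the highest-rate block and a contraction elsewhere. So (11) and (13) imply
$$r^{\Lambda-I}G=\lambda^{-1}\bar q\,\Lambda_{\max}\xi+O(\tan\omega+r^{-\Delta}).$$
The gradient of $\|\cdot\|_{\Lambda_{\max}}^{-1/\lambda}$ at $\xi$ is $-\lambda^{-1}\Lambda_{\max}\xi+O(r^{-\Delta})$. By the product rule, there are $h_i\in\partial Q_i(\xi)$ with $\|\sum p_ih_i\|=O(\tan\omega+r^{-\Delta})$.

**The rate.** For small $c>0$, put $E=\gamma_*-\tilde\gamma+e^{-2cs}$ and $J=\tan\omega+e^{-cs}$. Lemma C.1 gives $E^\vartheta\lesssim J$, and (10) gives $-dE/ds\gtrsim J^2$. It follows that $-dE/ds\gtrsim E^{2\vartheta}$ and $-d(E^{1-\vartheta})/ds\gtrsim J$. Therefore
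$$E=O\big(s^{-1/(2\vartheta-1)}\big),\qquad\int_s^\infty\tan\omega=O\big(E^{1-\vartheta}\big).$$
With (12), the first bound proves the claim about the margin.

By (13), $d\theta/ds$ is a multiple of $\Lambda\theta$ plus a vector of norm $O(r^\lambda\tan\omega)$. The first term does not rotate $\theta_{\max}$, and $\|\theta_{\max}\|\asymp r^\lambda$. So the direction of $\theta_{\max}$ moves with speed $O(\tan\omega)$ in $s$. The second bound finishes the proof. ∎

## D Proof of Theorem 6.1

We first construct the slow block. Fix integers $k,p\ge1$ and an even integer $N\ge2$. The block has $k+3$ parameters $a,u_0,\dots,u_k,z$. Set
$$\rho^2=a^2+\sum_ju_j^2,\qquad\eta_j=\frac{u_j^2}{\rho^2},\qquad d_j=k+1-j,\qquad\mu_j=\eta_j^{d_j},\qquad Z=\frac{z^{2p}}{\rho^{2p-2}},$$
$$U=\sum_{j=0}^k\frac{\eta_j}{4d_j}\Big(\sum_{i<j}\mu_i+\frac{\mu_j}{d_j+1}\Big),\qquad V=U+\big((Z-1)\mu_{k-1}-\mu_k\big)^2+(Z-3)_+^3,$$
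and $Q=\rho^N(1-V)$. The function $Q$ is quasi-homogeneous, with rate $1/N$ for $a$ and the $u_j$, and rate $(1-1/p)/N$ for $z$.

**Lemma D.1 (Slow Block).** *Parameterize the ascent flow of $Q$ by $d\sigma=\rho^{N-2}d\tau$. For a nonempty open set of initial points, it exists for all $\sigma\ge0$ and satisfies*
$$\eta_j\to0,\qquad V\to0,\qquad\log Q\sim N^2\sigma,\qquad Z-1\sim\frac1{\log_k\sigma}.$$
*Moreover, $1\le\|\nabla Q\|^2\le Q^3$ eventually.*

*Proof.* Regard $V$ as a function of $(\eta,Z)$, with partial derivatives $V_j$ and $V_Z$. With primes denoting $d/d\sigma$, the flow is
$$(\log\eta_j)'=-4\Big(V_j-\sum_l\eta_lV_l\Big),\qquad(\log\rho)'=B:=N(1-V)+(2p-2)ZV_Z,$$
$$Z'=-4p^2Z^{2-1/p}\rho^{2/p}V_Z-(2p-2)BZ.$$
Put $\mu_{-1}=1$ and
$$v_j=\frac{\mu_j}{\mu_{j-1}},\qquad\delta=Z-1-v_k,\qquad M=\rho^{2/p}\mu_{k-1}^2\mu_0.$$
For small $\epsilon$, consider the region
$$0<\mu_0<\epsilon,\qquad0<v_j<1\ \ (1\le j\le k),\qquad|\delta|<\mu_0,\qquad M>1/\epsilon.\tag{14}$$
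Start in it with every $v_j<\frac12$. This is an open set. It contains the points with $\mu_j=\epsilon3^{-j-1}$, $\delta=0$ and $\rho$ large. The constants in the estimates on (14) depend only on $k,p,N$.

*Estimates in the region.* We have $\frac12<Z<3$, so the last term of $V$ vanishes. Direct differentiation gives
$$4d_j\frac{\partial U}{\partial\eta_j}=\mu_0+\dots+\mu_j+d_j^2\mu_j\sum_{l>j}\frac{\eta_l}{d_l\eta_j}.$$
Let $c=(k+1)^{-2}$. Every $\eta_l$ is at most $\mu_0^c$, and for $l>j$ we have $\eta_l/\eta_j\le\mu_j^{1/d_l-1/d_j}\le\mu_0^c$. The quantity squared in $V$ equals $\mu_{k-1}\delta=O(\mu_0^2)$ and has bounded partial derivatives. Hence $(\log\mu_j)'=-(\mu_0+\dots+\mu_j)+O(\mu_0^{1+c})$, and so
$$(\log v_j)'=-\mu_j+O(\mu_0^{1+c})\qquad(0\le j\le k).\tag{15}$$
Also $V_Z=2\mu_{k-1}^2\delta$ and $B=N+O(\mu_0)$. Therefore
$$\delta'=-8p^2Z^{2-1/p}\rho^{2/p}\mu_{k-1}^2\,\delta+O(1).\tag{16}$$

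*Invariance.* We check the conditions of (14) in turn.

- By (15), $\mu_0'\le-\mu_0^2/2$. So $\mu_0$ decreases, and $\int\mu_0^{1+c}d\sigma\le2\epsilon^c/c$.
- Each $\log v_j$ therefore increases by at most $O(\epsilon^c)<\log2$. Its derivative is bounded, so $v_j$ stays positive.
- At $|\delta|=\mu_0$, equation (16) gives $(|\delta|-\mu_0)'\le-M+O(1)<0$.
- Finally, $(\log M)'=2N/p+O(\epsilon)>0$.

The flow thus stays in (14). Since $B$ and $Z$ are bounded, it exists for all $\sigma$.

*Asymptotics.* The error in (15) is integrable. So there are $\tilde v_j\sim v_j$ with $(\log\tilde v_j)'=-\mu_j$, and then
$$(1/\tilde v_j)'=\mu_j/\tilde v_j\sim\mu_{j-1}=v_0\cdots v_{j-1}.$$
Induction on $j$ gives $1/v_j\sim\log_j\sigma$. As $|\delta|<\mu_0\sim1/\sigma$, we obtain $Z-1\sim1/\log_k\sigma$. Further, $\eta_j\to0$, $V\to0$ and $B\to N$, so $\log Q\sim N^2\sigma$. The last claim follows from $B\rho^{N-1}\le\|\nabla Q\|=O(\rho^N)$. ∎

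*Proof of Theorem 6.1.* Take $k=m-n-2$, $p=1$ and $N=2$. Then $Q$, extended by zero at $\rho=0$, is $C^1$ and semialgebraic. Add parameters $b_1,\dots,b_{n-1}$, for a total of $m$, and define $\beta\in\mathbb R^{n+1}$ by
$$\beta_j=b_j^2\ \ (j<n),\qquad\beta_n=Q,\qquad\beta_{n+1}=(Z-1)\beta_1.$$
Every parameter has rate $\frac12$ except $z$, which has rate zero. So A7 holds.

Sample $i$ has label $+1$, ones in its first $i$ coordinates and zeros elsewhere. The maximum $\ell_2$-margin classifier is the first coordinate vector. Initialize with every $b_j\ne0$ and with the slow block as in Lemma D.1.

Lemma 3.1 applies with $F_j=\beta_j$. For $j<n$ we have $\beta_j=b_j(0)^2e^{4\tau_j}$, so $\beta_{j+1}\sim\log\tau_j\sim\log\log\beta_j$. Starting from $\beta_1\sim\log t$, this gives
$$\beta_j\sim\log_{2j-1}t\qquad(1\le j\le n).$$
Hence $\sigma\asymp\log_{2n}t$, and
$$\frac{\beta_{n+1}}{\beta_1}=Z-1\sim\frac1{\log_{2n+k}t}=\frac1{\log_{m+n-2}t}.$$
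The ratios $\beta_j/\beta_1$ for $2\le j\le n$ are $O(\log_3t/\log t)$, so the angle is as claimed.

All margins diverge, which gives A5. The highest-rate block is dominated by $b_1$ if $n\ge2$ and by $a$ if $n=1$, while $Z\to1$. This gives A6. Every feasible point of (P) has $b_1^2\ge1$ if $n\ge2$, and $\rho\ge1$ if $n=1$ because $V\ge0$. The rescaled limit is feasible and has $\|\theta_{\max}\|=1$, so it is optimal.

For the last assertion, let $n=1$, take any $p\ge2$, and choose $N$ large enough to clear all denominators with a positive power of $\rho$ to spare. Then $\beta$ is $C^2$ and piecewise polynomial, and the ratio of the rates is $1-1/p$. Separation forces $\rho>0$ and $V<1$, hence $Z<4$. This bounds $|z|$ by a constant times $\rho^{1-1/p}$, which gives A7. The rest of the proof is unchanged. ∎

When $n=1$, we have $\eta_0\asymp(\log\log t)^{-1/(k+1)}$. So the two logarithms in Theorem 5.1 are also necessary.

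## E Proof of Theorem 6.2

Let $\mathbb R_{\rm an,pow}$ be the real field with restricted analytic functions and all real powers. It is o-minimal and polynomially bounded (Miller, 1994). Adding the exponential gives the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994). We use two results.

**Non-oscillation** (Do et al., 2026, Theorem 1.1). Consider a gradient trajectory of a $C^1$ function definable in an o-minimal structure. The times at which it lies in a given definable set form a finite union of intervals. The trajectory need not be bounded.

**Valuation inequality** (van den Dries, 1997). Let $\mathcal K$ be an elementary extension of $\mathbb R_{\rm an,pow}$ generated by $M$ elements under definable functions. Its value group is $\mathcal K_{>0}$ modulo the elements that lie between two positive reals. This group is a real vector space of dimension at most $M$.

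**Two fields of germs.** Let $\mathcal H$ consist of the germs at $t=\infty$ of $\mathbb R_{\rm an,exp}$-definable functions of $\theta(t)$. By non-oscillation, each such germ is eventually above, below or equal to any given constant. It therefore has a limit in $[-\infty,\infty]$.

Let $\mathcal K\subset\mathcal H$ consist of the germs of $\mathbb R_{\rm an,pow}$-definable functions of $(\theta(t),\ell(t))$, where $\ell=(\ell_1,\dots,\ell_n)$. By non-oscillation, this curve eventually lies in, or eventually avoids, each definable set. It thus determines a complete type, and $\mathcal K$ is the elementary extension generated by $(\theta,\ell)$.

The field $\mathcal K$ is closed under $d/dt$. Indeed, a definable function is $C^1$ on each cell of some finite decomposition, the curve eventually stays in one cell, and $(\dot\theta,\dot\ell)$ is a semialgebraic function of $(\theta,\ell)$.

By taking logarithms, identify the value group with
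$$\mathcal G=\{\log g:g\in\mathcal K_{>0}\}\ \text{modulo bounded germs}.$$
Let $\mathcal V\subset\mathcal G$ be the span of the margins $q_i$. Renumber them so that $q_1,\dots,q_\nu$ is a basis. Every other $q_i$ is a linear combination of these plus a semialgebraic function of $\theta$ that is bounded along the trajectory. So every $\ell_i$ is definable from $\theta,\ell_1,\dots,\ell_\nu$ using real powers and the restricted exponential. The valuation inequality gives
$$\dim\mathcal G\le m+\nu,\qquad\nu=\dim\mathcal V\le n.\tag{17}$$

**Producing the intermediate scales.** Let $h=\min(m+n-1,2m)$ and $\varepsilon=\|\hat\theta-\hat\theta_\infty\|$. Normalization is definable with real powers, so $\varepsilon\in\mathcal K$. If $\varepsilon$ is eventually zero, there is nothing to prove. Otherwise it is eventually positive, and we put $Y=\log(1/\varepsilon)\to\infty$.

By (12), $\log(1/\mathcal L)\sim\log t$. The germ $Y/\log_{h+1}(1/\mathcal L)$ lies in $\mathcal H$, so it has a limit. If the limit is positive or infinite, the theorem follows. Suppose instead that
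$$Y=o(\log_{h+1}t).\tag{18}$$

We construct $g_0,\dots,g_h\in\mathcal K_{>0}$ with $\log g_j\sim\log_{j+1}t$. Take $g_0=1/\mathcal L$. Given $g_j$ with $j<h$, put $X=\log g_j$ and $g_{j+1}=\dot X/\dot Y$. Both derivatives lie in $\mathcal K$. They have eventually constant sign, and are positive because $X,Y\to\infty$. Thus
$$\frac{dY}{dX}=\frac1{g_{j+1}}.$$
The germ $\log g_{j+1}/\log X\in\mathcal H$ has a limit.

- If the limit exceeded one, then $Y$ would be bounded.
- If it were less than one, then $Y\ge X^c$ eventually for some $c>0$. This contradicts (18), since $X\sim\log_{j+1}t$ and $j<h$.

So the limit is one, and $\log g_{j+1}\sim\log_{j+2}t$.

**Counting.** The $h+2$ germs $\log g_0,\dots,\log g_h,Y$ tend to infinity at strictly decreasing orders. They are therefore linearly independent in $\mathcal G$, and (17) gives
$$h\le m+n-2.\tag{19}$$

Again by (17), the span of $\log g_0,\dots,\log g_h$ meets $\mathcal V$ in dimension at least $h+1-m$. Choose an echelon basis of the intersection. It yields at least $h+1-m$ linear combinations of the margins that are asymptotic to distinct iterated logarithms of $t$.

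Distinct monomials in these germs have distinct orders of growth, so the germs are algebraically independent over $\mathbb R$. But they are semialgebraic functions of the $m$ parameters, and any $m+1$ such functions satisfy a nontrivial polynomial relation. Hence $h+1-m\le m$, that is,
$$h\le2m-1.\tag{20}$$
Together, (19) and (20) contradict $h=\min(m+n-1,2m)$. So (18) is impossible. ∎
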